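\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\rm E}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\Sym}{{\rm Sym}}
\newcommand{\Diag}{{\rm Diag}}
\newcommand{\sgn}{{\rm sgn}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\title{Sharp Efficiency Bounds for the Geometric Average\\ of Lognormal Positive Definite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how much the canonical geometric average (Karcher mean) of $p\times p$ positive definite matrices, $p\ge2$, can be improved upon. The data are i.i.d.\ from Schwartzman's lognormal distribution of Type II with unknown nonsingular covariance, and estimators are compared by their local asymptotic risk. The average is never efficient. In every dimension, however, its variance is at most $1+45\kappa^2$ times the information bound, where $\kappa$ is the condition number of the covariance. For each fixed $p\ge3$, the largest relative excess variance, over covariances with norm at most $\lambda$ and condition number at most $\kappa\ge2$, has exact order $\kappa\min(\lambda^2,\sqrt\lambda,\kappa)$. The exact order for $p=2$ is also found and contains logarithmic corrections. For orthogonally invariant covariances, the efficiency of the average exceeds $\pi/4$ in every dimension and at every noise level. This constant is best possible for $p=2$; for $p=3$ the best constant is $27/(10\pi)$.
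\end{abstract}

\section{Introduction}

The geometric average of a scalar lognormal sample is an efficient estimator of the population geometric mean. \citet{S} extended the lognormal distribution to positive definite (PD) matrices in two ways, called Type I and Type II. He paired them with the log-Euclidean and the canonical geometric average, respectively, and built a large-sample confidence region (CR) around each average. For Type I the scalar conclusion persists, because taking logarithms turns the problem into that of a normal mean. For Type II the logarithm is taken at the unknown mean, and there is no such reduction. The goal of this paper is to find out by how much the second CR can be shortened.

The answer is expressed through the loss $L(\Sigma)$. This is the largest ratio, over linear contrasts, of the asymptotic variance of the canonical average to the information bound. It depends only on the covariance parameter $\Sigma$. Let $\lambda$ be the largest eigenvalue of $\Sigma$ and $\kappa$ its condition number. Theorem \ref{thm:upper} bounds the loss explicitly in terms of $p\lambda$ and $\kappa$, and so gives a lower bound on the risk of all estimators. Theorem \ref{thm:sharp} shows by construction that, for each fixed $p\ge3$, this bound has the right order for all $\lambda>0$ and $\kappa\ge2$. In particular, the worst loss over all noise levels is of order $\kappa^2$. For $p=2$ it is of order $\kappa^2/\log^2\kappa$. For comparison, the worst loss of ordinary against generalized least squares is $(1+\kappa)^2/(4\kappa)$, by the Kantorovich inequality.

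When $\Sigma$ is orthogonally invariant, the best constant can be found. Theorem \ref{thm:iso} shows that the loss is then below $4/\pi$ for all dimensions and noise levels. For the $3\times3$ matrices of diffusion tensor imaging (DTI), its supremum is $10\pi/27$. These are universal efficiency bounds in the spirit of \citet{HL}.

The Type II distribution is now often called a wrapped Gaussian. \citet{CLLD} study such distributions on symmetric spaces and fit them by moments. \citet{dS} fit them on PD matrices by numerical maximum likelihood, and \citet{You} considers likelihood inference for the analogous model on hyperbolic space. The effect of curvature on the variance of the canonical average is analyzed by \citet{Pen}. Information bounds on manifolds are developed by \citet{Smith} and \citet{SLL}, and \citet{MH} construct equivariant competitors of the sample Fr\'echet mean. For the Riemannian Gaussian family, which is a different model, the canonical average is itself the maximum likelihood estimator \citep{Said}. We know of no earlier bound on its loss in the Type II model.

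Section \ref{sec:info} computes the information and defines the loss. Section \ref{sec:main} states the three theorems. Section \ref{sec:example} describes the extremal $3\times3$ example, and Section \ref{sec:disc} discusses the scope of the results. Auxiliary facts are collected in Appendix \ref{sec:aux} and the proofs are in Appendix \ref{sec:proofs}.

\section{The information in the lognormal distribution of Type II}
\label{sec:info}

\subsection{The model and the canonical geometric average}

Throughout, $p\ge2$. The space $\Sym(p)$ of real symmetric matrices has dimension $q=p(p+1)/2$. Matrices carry the inner product $\ip VW=\tr(V'W)$ and its norm $|V|$, and $V_0=V-(\tr V/p)I$ is the traceless part of $V$. Covariances are regarded as PD operators on $\Sym(p)$. A random PD matrix has the Type II distribution $LN_{II}(M,\Sigma)$ if
\[
X=M^{1/2}e^YM^{1/2},\qquad Y\sim N(0,\Sigma).
\]
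Both $M$ and $\Sigma$ are unknown. The canonical geometric average $\mathring X$ of an i.i.d.\ sample $X_1,\dots,X_n$ is the PD solution of $\sum_i\log(\mathring X^{-1/2}X_i\mathring X^{-1/2})=0$.

Define, by continuity at zero,
\[
h(x)=\frac x2\coth\frac x2,\qquad \ell(x)=\frac{h(x)-1}{x}.
\]
Let $Z_YW=YW-WY$, a self-adjoint operator on $p\times p$ matrices, and put $H(Y)=h(Z_Y)$. Write $y_1\ge\dots\ge y_p$ for the eigenvalues of $Y$, and $y_{ij}=y_i-y_j$. In an eigenbasis of $Y$, the operator $H(Y)$ multiplies the $(i,j)$ entry by $h(y_{ij})$. Theorem 2 of \citet{S} states that
\begin{equation}\label{eq:clt}
\sqrt n\,\log(M^{-1/2}\mathring XM^{-1/2})\Rightarrow N(0,K^{-1}\Sigma K^{-1}),\qquad K=\E H(Y).
\end{equation}
We use the standard closed form of $K$, recalled in Appendix \ref{sec:flow}. The 2014 preprint gives instead the series $h(x)=1+x^2/12-x^4/720+\cdots$, with the sign of the quartic term reversed.

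\subsection{The efficient score}

Let $g(Y)$ be the matrix with the same eigenvectors as $Y$ and eigenvalues $g_i=\sum_j\ell(y_{ij})$. As in \eqref{eq:clt}, a mean $\tilde M$ near $M$ is described by the coordinate $V=\log(M^{-1/2}\tilde MM^{-1/2})$.

\begin{prop}\label{prop:score}
The Type II family is a regular parametric model. With the covariance as nuisance parameter, the efficient score for $V$ at $(M,\Sigma)$ is
\[
S(Y)=H(Y)\Sigma^{-1}Y+g(Y).
\]
Its covariance $\I=\I(\Sigma)$ satisfies $\ip V{\I V}\ge\ip{KV}{\Sigma^{-1}KV}$, with equality only if $V$ is a multiple of $I$.
\end{prop}

Two standard results now apply. First, take any sequence of estimators of a contrast $\ip WV$, and consider $n$ times its largest mean squared error over a parameter ball of radius $a/\sqrt n$. As $n\to\infty$ and then $a\to\infty$, the lower limit is at least $\ip W{\I^{-1}W}$ \citep[Theorem 8.11]{vdV}. Second, there is a regular estimator with limiting distribution $N(0,\I^{-1})$, obtained by one scoring step from a discretized $\sqrt n$-consistent estimator \citep[Section 2.5]{BKRW}. Apart from the discretization, this step is
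\begin{equation}\label{eq:onestep}
\hat M=\mathring X^{1/2}\exp\Big\{\I(\hat\Sigma)^{-1}\frac1n\sum_{i=1}^n\big[H(\hat Y_i)\hat\Sigma^{-1}\hat Y_i+g(\hat Y_i)\big]\Big\}\mathring X^{1/2},
\end{equation}
where $\hat Y_i=\log(\mathring X^{-1/2}X_i\mathring X^{-1/2})$ and $\hat\Sigma$ is their sample covariance. This motivates the following definition.

\begin{defn}
The \emph{loss} of the canonical geometric average is
\begin{equation}\label{eq:loss}
L(\Sigma)=\max_{W\ne0}\frac{\ip W{K^{-1}\Sigma K^{-1}W}}{\ip W{\I^{-1}W}}
=\max_{V\ne0}\frac{\ip V{\I V}}{\ip{KV}{\Sigma^{-1}KV}}.
\end{equation}
Its \emph{efficiency} is $1/L(\Sigma)$.
\end{defn}

Thus $\sqrt{L(\Sigma)}$ is the largest ratio, over all directions, of the width of the limiting confidence ellipsoid based on \eqref{eq:clt} to that of the efficient one. By Proposition \ref{prop:score}, $L(\Sigma)>1$ for every $\Sigma$.

\section{The efficiency of the canonical geometric average}
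\label{sec:main}

\subsection{A bound valid in every dimension}

The first result limits what any competing estimator can gain.

\begin{thm}\label{thm:upper}
Let $\Sigma$ have largest eigenvalue $\lambda$ and smallest eigenvalue $\lambda/\kappa$, and put $\tau=p\lambda$. Then
\[
L(\Sigma)-1\le\min\Big\{\Big(\frac\kappa{16}+\frac13\Big)\tau^2,\ \ 8\kappa\sqrt\tau,\ \ 45\kappa^2\Big\}.
\]
\end{thm}

The last bound depends on neither the dimension nor the noise level.

\subsection{The exact order of the worst case}

Let $L_p^*(\lambda,\kappa)$ be the supremum of $L(\Sigma)$ over covariances with largest eigenvalue at most $\lambda$ and condition number at most $\kappa$. Define
\[
\omega_p(\lambda,\kappa)=
\begin{cases}
\min\{\lambda^2,\ \sqrt\lambda,\ \kappa\}, & p\ge3,\\[2pt]
\min\{\lambda^2,\ \sqrt\lambda/\log(2+\lambda),\ \kappa/\log^2\kappa\}, & p=2.
\end{cases}
\]

\begin{thm}\label{thm:sharp}
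For each $p\ge2$ there are constants $c_p,C_p>0$ such that, for all $\lambda>0$ and $\kappa\ge2$,
\[
c_p\,\kappa\,\omega_p(\lambda,\kappa)\le L_p^*(\lambda,\kappa)-1\le C_p\,\kappa\,\omega_p(\lambda,\kappa).
\]
\end{thm}

All three regimes of Theorem \ref{thm:upper} therefore occur once $p\ge3$. In the worst case the CR around $\mathring X$ is too wide, in some direction, by a factor of order $\kappa$. Note also that the worst loss is unbounded at every fixed noise level $\lambda$ if $\kappa$ is unrestricted.

\subsection{Orthogonally invariant covariances}

A covariance is orthogonally invariant if $OYO'$ has the same distribution as $Y$ for every orthogonal $O$. It then acts as a scalar $\sigma^2$ on traceless matrices. Let $\Delta=y_{ij}$, where the pair $i<j$ is chosen uniformly and independently of $Y$.

\begin{thm}\label{thm:iso}
If $\Sigma$ is orthogonally invariant, then for every $p\ge2$ and $\sigma>0$,
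\begin{equation}\label{eq:iso}
L(\Sigma)=\frac{(p+2)\big\{p+2+p\sigma^2[(p+1)/6+2\E\ell'(\Delta)]\big\}}{\{2+p\,\E h(\Delta)\}^2}<\frac4\pi .
\end{equation}
The supremum over $\sigma$ equals $4/\pi$ for $p=2$ and $10\pi/27$ for $p=3$. In both cases it is the limit as $\sigma\to\infty$.
\end{thm}

In this case the traceless part of the score is $Y_0/\sigma^2+g(Y)$. For large $\sigma$ the second term dominates, and $g_i$ approaches the centered rank $(p+1-2i)/2$. The efficient estimator then replaces the eigenvalues of each residual by their ranks, whereas the canonical average uses the eigenvalues themselves.

\section{A $3\times3$ example}
\label{sec:example}

The largest order of loss is already reached by matrices of the size used in DTI. Let $\lambda$ be large and $\kappa$ much larger than $\sqrt\lambda$. With $z_1,z_2,w$ independent standard normal, take
\[
Y=\sqrt\lambda\begin{pmatrix}2z_1/\sqrt5&z_2/\sqrt2&0\\ z_2/\sqrt2&-z_1/\sqrt5&0\\0&0&0\end{pmatrix}
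+\frac{\lambda^{1/4}}{\sqrt2}\begin{pmatrix}0&0&w\\0&0&0\\w&0&0\end{pmatrix},
\]
and add independent noise of variance $\lambda/\kappa$ in the three remaining directions.

Consider a shift of the mean along $\Pi=\Diag(1,1,0)$. The dominant part of $Y$ commutes with $\Pi$, and the eigenvalues of its upper block are rarely near zero. As a result, $K$ stays bounded in the direction $\Pi$. The trace of the block has variance of order $\lambda$, and the canonical average inherits this variance. On the other hand, the shift moves part of the $(1,3)$ entry into the $(2,3)$ entry, where there is little noise. This supplies information of order $\sqrt\lambda/(\lambda/\kappa)$. The loss is the product of these two quantities, of order $\kappa\sqrt\lambda$, as is proved in Appendix \ref{sec:large}. For $p=2$ both blocks are scalars, whose frequent near-coincidences produce the logarithms.

For concentrated data the theorems support the use of the canonical average. If $p=3$, $\lambda\le0.1$ and $\kappa\le10$, Theorem \ref{thm:upper} gives $L(\Sigma)<1.087$. Its limiting confidence intervals are then at most $4.3\%$ longer than the efficient ones. If $p=3$ and $\Sigma$ is orthogonally invariant, they are at most $7.9\%$ longer at any noise level.

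\section{Discussion}
\label{sec:disc}

\subsection{The role of the model}

The limit \eqref{eq:clt} holds well beyond lognormal data, while the gain of \eqref{eq:onestep} relies on the Type II model. The loss therefore measures the value of knowing that the data are lognormal. This knowledge is worth little under orthogonal invariance and can be worth a great deal when $\Sigma$ is ill conditioned. All comparisons let $n\to\infty$ with $p$ and $\Sigma$ fixed. We do not determine the sample size at which the gain is realized.

\subsection{Larger matrices}

The constants in Theorems \ref{thm:upper} and \ref{thm:iso} are absolute, but the lower constant in Theorem \ref{thm:sharp} depends on $p$, and we have not found its best order. Under orthogonal invariance with $p\ge4$, the proof gives $L(\Sigma)<1.271$ without identifying the supremum. We expect it to be the limit as $\sigma\to\infty$, as it is for $p=2$ and $p=3$.

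\appendix

\section{Auxiliary definitions and results}
\label{sec:aux}

\subsection{The functions $h$ and $\ell$}

Put $\zeta(x)=(x/2)^2/\sinh^2(x/2)\in(0,1]$. The partial fraction expansion of $\coth$ and direct calculation give
\[
\ell(x)=\sum_{j\ge1}\frac{2x}{x^2+4\pi^2j^2},\qquad x^2\ell'=1-\zeta,\qquad h^2=\frac{x^2}4+\zeta,\qquad h''=\frac{h-1}{2\sinh^2(x/2)}.
\]
Hence $\ell$ is odd and increasing with limits $\pm1/2$, the ratio $\ell(x)/x$ decreases on $x>0$, and $0\le\ell'(x)\le\ell(x)/x\le1/12$. The function $h$ is convex, $h(x)=1+x^2/12+O(x^4)$ uniformly on $\R$, and
\begin{equation}\label{eq:h}
\max(1,|x|/2)\le h(x)\le1+\min(|x|/2,\ x^2/12).
\end{equation}
The inequality $\ell'\le\ell/x$ says that $\zeta\ge2-h$, so
\begin{equation}\label{eq:wilker}
x^2/4\le h(x)^2-(2-h(x))_+ .
\end{equation}
Finally, $|h'|\le1/2$, and the derivative of $h$ with respect to $x^2$ lies in $[0,1/12]$. The divided differences $h[a,b]=(h(a)-h(b))/(a-b)$ therefore satisfy
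\begin{equation}\label{eq:dd}
|h[a,b]|\le\min(1/2,\ |a+b|/12).
\end{equation}

\subsection{The effect of moving the mean}
\label{sec:flow}

For $V\in\Sym(p)$, let $Y(t)=\log(e^{tV/2}e^Ye^{tV/2})$. In an eigenbasis of $Y$, the derivative of the logarithm at $e^Y$ multiplies entries by $y_{ij}/(e^{y_i}-e^{y_j})$. This is the Daleckii--Krein formula \citep[Theorem V.3.3]{Bh}. It follows that $Y(t)$ is the flow of the smooth vector field
\[
\xi_V(Y)=H(Y)V=V+\ell(Z_Y)Z_YV .
\]
In particular, the equation defining the canonical average has expected derivative $-\E H(Y)$, which gives the form of $K$ in \eqref{eq:clt}. Note that $K\succeq1$, that $KI=I$, and that $K$ preserves traceless matrices.

Let $A_V$ be the derivative of $\xi_V$ at $Y$, as an operator on $\Sym(p)$. The same formula, applied to $h(Z_Y)$, gives
\begin{equation}\label{eq:A}
(A_VW)_{ij}=\sum_kh[y_{ij},y_{kj}]W_{ik}V_{kj}-\sum_kh[y_{ij},y_{ik}]V_{ik}W_{kj}.
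\end{equation}
By \eqref{eq:dd}, $\xi_V$ is Lipschitz with constant $|V|$. The coefficient of $W_{ij}$ in \eqref{eq:A} is $-\ell(y_{ij})(V_{ii}-V_{jj})$. Summing over $i\le j$,
\begin{equation}\label{eq:div}
\tr A_V=-\ip V{g(Y)} .
\end{equation}
The two sums in \eqref{eq:A}, viewed as operators on all matrices, have equal Hilbert--Schmidt norms. Therefore
\begin{equation}\label{eq:HS}
|\tr A_V^2|\le4\sum_{i,j,k}h[y_{ij},y_{kj}]^2V_{kj}^2\le p|V|^2 .
\end{equation}

\subsection{Gaussian integration by parts}

Let $Y\sim N(0,\Sigma)$, let $\xi$ be a smooth Lipschitz vector field with derivative $A$, and put $s=\ip\xi{\Sigma^{-1}Y}-\tr A$. For every polynomial $\phi$,
\begin{equation}\label{eq:stein}
\E(s\phi)=\E\ip\xi{\nabla\phi},\qquad \E s^2=\E\ip\xi{\Sigma^{-1}\xi}+\E\,\tr A^2 .
\end{equation}
These are the first and second order Stein identities \citep{Stein,BZ} after the change of variable $\Sigma^{-1/2}Y$.

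\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:score}}

Consider the distribution of $M^{1/2}e^{V/2}e^Ye^{V/2}M^{1/2}$ with $Y\sim N(0,\tilde\Sigma)$. Put $\tilde M=M^{1/2}e^VM^{1/2}$, so that $M^{1/2}e^{V/2}=\tilde M^{1/2}O$ with $O$ orthogonal. This distribution is $LN_{II}(\tilde M,{\rm Cov}(OYO'))$. Hence $(V,\tilde\Sigma)$ is a smooth reparametrization of the family.

Changing the first parameter from $0$ to $tV$ moves $\log(M^{-1/2}XM^{-1/2})$ along the flow of $\xi_V$. By the continuity equation and \eqref{eq:div}, the score is
\[
s_V=\ip{\xi_V}{\Sigma^{-1}Y}-\tr A_V=\ip V{S(Y)} .
\]
It is odd in $Y$, while the scores for $\tilde\Sigma$ are even, so it is the efficient score. The densities are positive and smooth in the parameters. The same calculation applies at every parameter value and gives scores of at most quadratic growth, so the information is finite and continuous.

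By \eqref{eq:stein}, $\E(s_VY)=KV$. The $L^2$ projection of $s_V$ on linear functions is thus $\ip{KV}{\Sigma^{-1}Y}$. Let $R(V)$ be the mean square of the residual. Then
\begin{equation}\label{eq:R}
\begin{aligned}
\ip V{\I V}&=\ip{KV}{\Sigma^{-1}KV}+R(V),\\
R(V)&=\E\ip{\xi_V-KV}{\Sigma^{-1}(\xi_V-KV)}+\E\,\tr A_V^2 .
\end{aligned}
\end{equation}
This proves the inequality. It also shows that the information is nonsingular, which completes the verification of regularity.

If $R(V)=0$, then $s_V$ is linear. Choose $Y$ with distinct eigenvalues, commuting with $V$, such that the corresponding eigenvalues $v_i$ of $V$ are nonincreasing. As $t\to\infty$,
\[
s_V(tY)=at+\frac12\sum_{i<j}(v_i-v_j)+o(1)
\]
for some $a$. Linearity forces all the $v_i$ to be equal. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Since $\xi_I=I$, we have $R(V)=R(V_0)$ and $|KV|\ge|KV_0|$. By \eqref{eq:loss} and \eqref{eq:R},
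\begin{equation}\label{eq:reduce}
L(\Sigma)-1\le\max\{\lambda R(V)/|KV|^2:\ \tr V=0,\ |V|=1\}.
\end{equation}
Put $Z=Z_Y$ and $e(V)=\E|ZV|^2$. A standard normal $G\in\Sym(p)$ satisfies $\E G^2=\frac12(p+1)I$ and $\E|Z_GV|^2=p|V_0|^2$. Comparing covariances gives
\begin{equation}\label{eq:compare}
\E Y^2\preceq\tfrac34\tau I,\qquad \E Z^2\preceq3\tau,\qquad (\tau/\kappa)|V_0|^2\le e(V)\le\tau|V_0|^2 .
\end{equation}

Write $Z=\sum_az_aZ_a$, with independent standard normal $z_a$ and fixed self-adjoint $Z_a$. Wick's formula gives
\begin{equation}\label{eq:wick}
\E|Z^2V|^2=\Big|\sum_aZ_a^2V\Big|^2+\sum_{a,b}|Z_aZ_bV|^2+\sum_{a,b}\ip{Z_aZ_bV}{Z_bZ_aV}\le9\tau e(V).
\end{equation}
Here each of the first two terms is at most $3\tau e(V)$, and the third is at most the second. H\"older's inequality for the expected spectral measure of $Z$ at $V$ gives $e(V)^3\le(\E\ip V{|Z|V})^2\,\E|Z^2V|^2$. Together with $h(x)\ge|x|/2$, this yields
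\begin{equation}\label{eq:key}
e(V)\le6\sqrt\tau\,\ip V{KV}\qquad\text{for all }V\in\Sym(p).
\end{equation}

Now let $V$ be traceless with $|V|=1$. By \eqref{eq:h} and \eqref{eq:wick},
\[
\E|\xi_V-KV|^2\le\E|\xi_V-V|^2\le e(V)\min(1/4,\ \tau/16).
\]
Next, $(y_{ij}+y_{kj})^2\le4(y_i^2+y_k^2+2y_j^2)$. Hence \eqref{eq:dd}, \eqref{eq:HS} and \eqref{eq:compare} give
\[
\E\,\tr A_V^2\le\tfrac19\E(|Y|^2+3p|YV|^2)\le p\tau/3 .
\]
This expectation is also at most $p$. Substituting in \eqref{eq:R},
\begin{equation}\label{eq:Rbound}
\lambda R(V)\le\kappa e(V)\min(1/4,\ \tau/16)+\tau\min(1,\ \tau/3)\le\tfrac54\kappa e(V).
\end{equation}
The middle expression, with $e(V)\le\tau$ and $|KV|\ge1$, gives the first bound of the theorem. By \eqref{eq:key}, $|KV|\ge\max\{1,e(V)/(6\sqrt\tau)\}$, so
\[
e(V)/|KV|^2\le\min\{6\sqrt\tau,\ 36\tau/e(V)\}\le\min\{6\sqrt\tau,\ 36\kappa\}.
\]
The other two bounds follow from \eqref{eq:reduce} and \eqref{eq:Rbound}. \qed

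\subsection{Proof of Theorem \ref{thm:sharp}}

Here $c$ and $C$ denote positive constants depending only on $p$. Let $E_{ij}$ be the matrix units and $F_{ij}=(E_{ij}+E_{ji})/\sqrt2$ for $i\ne j$. For $p\ge3$ the upper bound follows from Theorem \ref{thm:upper}.

\subsubsection{Small covariances}

Put $U=(E_{11}-E_{22})/\sqrt2$ and $T_\pm=(F_{12}\pm I/\sqrt p)/\sqrt2$. Let $\Sigma$ have eigenvalue $\lambda/\kappa$ along $T_-$ and eigenvalue $\lambda$ on its orthogonal complement. Let $u,a,b$ be the coordinates of $Y$ along $U,T_+,T_-$. Then $v=(a+b)/\sqrt2$ is its coordinate along $F_{12}$.

The polynomial $\phi=uab$ is orthogonal to linear functions, and $\E\phi^2=\lambda^3/\kappa$. Since $\xi_U$ is traceless, \eqref{eq:stein} gives
\[
\E(s_U\phi)=\E\big[ab\ip U{\xi_U}+uv\ip{F_{12}}{\xi_U}\big].
\]
Insert $\xi_U=U+Z_Y^2U/12+O(|Y|^4)$. By independence, only the monomials $ab$, $ua$ and $ub$ of the quadratic term contribute. Their coefficients can be found by setting all other coordinates to zero, and then $Z_Y^2U=2v(vU-uF_{12})$. Hence, uniformly in $\kappa$,
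\[
\E(s_U\phi)=\tfrac16\E(abv^2-u^2v^2)+O(\lambda^3)=-\tfrac1{12}(1-1/\kappa)\lambda^2+O(\lambda^3).
\]
For $\kappa\ge2$ and $\lambda\le c$, the Cauchy--Schwarz inequality now gives $R(U)\ge c\kappa\lambda$.

Exchanging the indices $1$ and $2$ preserves the distribution of $Y$, fixes $T_-$ and reverses $U$. So $KU\perp T_-$, and $\ip{KU}{\Sigma^{-1}KU}\le C/\lambda$. Thus $L(\Sigma)-1\ge c\kappa\lambda^2$. Because $L_p^*$ is nondecreasing in $\lambda$,
\begin{equation}\label{eq:small}
L_p^*(\lambda,\kappa)-1\ge c\kappa\min(\lambda^2,1)\qquad(\lambda>0,\ \kappa\ge2).
\end{equation}

\subsubsection{Large covariances when $p\ge3$}
\label{sec:large}

Put $D=\Diag(2,-1,0,\dots,0)/\sqrt5$ and $\Pi=E_{11}+E_{22}$. Give $\Sigma$ the eigenvalue $\lambda$ along $D$ and $F_{12}$, the eigenvalue $\sqrt\lambda$ along $F_{13},\dots,F_{1p}$, and the eigenvalue $\lambda/\kappa$ on the orthogonal complement. We show that
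\begin{equation}\label{eq:large}
L(\Sigma)\ge c\kappa\sqrt\lambda\qquad\text{when $1/\lambda$ and $\sqrt\lambda/\kappa$ are small enough.}
\end{equation}
Limits below are taken as these two quantities tend to zero. Using fixed standard normal coordinates, write
\[
Y=\sqrt\lambda\,B+N,\qquad B=z_1D+z_2F_{12}.
\]
Then $N$ is independent of $z=(z_1,z_2)$, $\E|N|^2\le C\sqrt\lambda$, and $\lambda^{-1/4}N\to\sum_{j\ge3}w_jF_{1j}$ almost surely, with standard normal $w_j$.

\emph{Step 1: $\ip\Pi{K\Pi}$ is bounded.} The upper $2\times2$ block of $B$ has determinant $-\frac25z_1^2-\frac12z_2^2$ and norm at most $|z|$. Its eigenvalues thus have opposite signs and absolute values at least $\frac25|z|$. Put $d=\frac25\sqrt\lambda\,|z|$ and $f(x)=\min(1,|x|/d)$, so that $f(\sqrt\lambda B)=\Pi$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm, so $|\Pi-f(Y)|\le|N|/d$. Since $Z_Yf(Y)=0$ and $Z_Y\Pi=Z_N\Pi$,
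\[
\ip\Pi{|Z_Y|\Pi}=\ip{\Pi-f(Y)}{|Z_Y|\Pi}\le|N|^2/d .
\]
In two dimensions $\E|z|^{-1}<\infty$. Hence \eqref{eq:h} gives $\ip{\Pi_0}{K\Pi_0}\le\ip\Pi{K\Pi}\le C$.

\emph{Step 2: the direction.} Let $V=K^{-1}D$. Then $|V|\le1$, $\ip V{KV}\le1$ and $\ip{KV}{\Sigma^{-1}KV}=1/\lambda$. Conjugation by diagonal sign matrices, or by permutations of the indices $3,\dots,p$, preserves the distribution of $Y$ and fixes $D$. It therefore fixes $V$, so
\[
V=\alpha\Pi+\gamma E_{22}+\delta I
\]
for some scalars. By \eqref{eq:key}, $\lambda\gamma^2\le e(V)\le6\sqrt{p\lambda}$, so $\gamma\to0$. By the Cauchy--Schwarz inequality and Step 1,
\[
\ip{\Pi_0}D^2=\ip{\Pi_0}{KV_0}^2\le C\ip{V_0}{KV_0}=C\ip{V_0}D=C\alpha\ip{\Pi_0}D+o(1).
\]
As $\ip{\Pi_0}D=(1-2/p)/\sqrt5>0$, we have $\alpha\ge c$ eventually.

\emph{Step 3: the information.} The matrix $Z_N\Pi$ lies in the space of matrices supported on the two off-diagonal blocks. This space is invariant under $Z_B$, which is invertible on it and acts on the upper right block as left multiplication by $B$. Now $Z_Y/\sqrt\lambda\to Z_B$, and $\ell$ is bounded with limits $\pm1/2$. So $\ell(Z_Y)W\to\frac12\sgn(Z_B)W$ for $W$ in this space. It follows that, almost surely,
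\[
\lambda^{-1/4}(\xi_\Pi)_{23}\to-\frac{\sgn(B)_{21}\,w_3}{2\sqrt2}.
\]
The limit is almost surely nonzero, because the upper block of $B$ is indefinite and not diagonal. The $(2,3)$ entry of $\xi_{E_{22}}$ vanishes at $\sqrt\lambda B$, so at $Y$ its absolute value is at most $|N|$. Its contribution to $\lambda^{-1/4}(\xi_V)_{23}$ thus tends to zero. Fatou's lemma gives $\E(\xi_V)_{23}^2\ge c\sqrt\lambda$ eventually.

Finally, $F_{23}$ is an eigenvector of $\Sigma$ with eigenvalue $\lambda/\kappa$. By \eqref{eq:stein} and \eqref{eq:HS},
\[
L(\Sigma)\ge\lambda\ip V{\I V}\ge2\kappa\,\E(\xi_V)_{23}^2-p\lambda\ge c\kappa\sqrt\lambda .
\]
This proves \eqref{eq:large}.

\subsubsection{The case $p=2$}

Write $Y_0=uU+vF_{12}$ and $r^2=u^2+v^2$. The eigenvalue gap is $\sqrt2r$, and
\begin{equation}\label{eq:xi2}
\xi_U=U+\{h(\sqrt2r)-1\}\frac v{r^2}(vU-uF_{12}).
\end{equation}
Suppose that $u$ and $v$ are independent. Then $K$ is diagonal in the basis $U,F_{12},I/\sqrt2$. By \eqref{eq:h}, its eigenvalue $k_U$ along $U$ is of order $1+\E(v^2/r)$. If the variances of $u$ and $v$ are $\lambda$ and $\mu\le\lambda$, integrating first in $u$ gives
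\begin{equation}\label{eq:log}
\E(v^2/r)\asymp\frac\mu{\sqrt\lambda}\log\frac{2\lambda}\mu .
\end{equation}

For the upper bound, let $\Sigma$ have extreme eigenvalues $\lambda$ and $\lambda/\kappa$. After an orthogonal conjugation, $u$ and $v$ are independent. Write the variance of $v$ as $\lambda/x$ with $1\le x\le\kappa$, so that $e(U)=2\lambda/x$. Lowering the variance of $u$ only increases $\E(v^2/r)$. Hence
\[
\frac{e(U)}{k_U^2}\le C\min\Big\{\frac\lambda x,\ \frac x{\log^2(2x)}\Big\}\le C\min\Big\{\frac{\sqrt\lambda}{\log(2+\lambda)},\ \frac\kappa{\log^2(2\kappa)}\Big\},
\]
where the first term on the right comes from splitting at $x=\sqrt\lambda\log(2+\lambda)$. The same bound holds along $F_{12}$. Both $e(V)$ and $|KV|^2$ are diagonal quadratic forms, so it holds for $e(V)/|KV|^2$ with any traceless $V\ne0$. The right side is nondecreasing in $\lambda$ and $\kappa$ up to constant factors. Thus \eqref{eq:reduce}, \eqref{eq:Rbound} and the first bound of Theorem \ref{thm:upper} give the upper bound for $L_2^*$.

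For the lower bound, let $\lambda$ be large, put $\mu=\sqrt\lambda/\log\lambda$, and suppose that $\lambda/\kappa\le\mu$. Give $\Sigma$ the eigenvalues $\lambda,\mu,\lambda/\kappa$ along $U,T_+,T_-$. Then $v$ is independent of $u$ and has variance in $[\mu/2,\mu]$, so \eqref{eq:log} gives $k_U\le C$. By \eqref{eq:xi2}, $\ip{F_{12}}{\xi_U}^2/v^2\to1/2$ in probability as $\lambda\to\infty$. Therefore $\E\ip{T_-}{\xi_U}^2\ge c\mu$. As in Step 3, $L(\Sigma)\ge(c\kappa\mu-2\lambda)/k_U^2$, so
\begin{equation}\label{eq:large2}
L(\Sigma)\ge c\kappa\frac{\sqrt\lambda}{\log\lambda}\qquad\text{when $1/\lambda$ and $\sqrt\lambda\,(\log\lambda)/\kappa$ are small enough.}
\end{equation}

\subsubsection{Completion of the lower bound}

If $\omega_p(\lambda,\kappa)$ is below any fixed constant, \eqref{eq:small} suffices. Otherwise both $\lambda$ and $\kappa$ are large. Lower $\lambda$, if necessary, to the largest value satisfying the second smallness condition in \eqref{eq:large}, or in \eqref{eq:large2} when $p=2$. The new value is still large. If it was lowered, its square root is of order $\kappa$ for $p\ge3$ and of order $\kappa/\log\kappa$ for $p=2$. In every case we obtain $L_p^*(\lambda,\kappa)\ge c\kappa\,\omega_p(\lambda,\kappa)$. The right side is large, so subtracting $1$ changes only the constant. \qed

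\subsection{Proof of Theorem \ref{thm:iso}}

\subsubsection{The exact formula}

The trace of $Y$ is independent of $Y_0$, does not affect the gaps, and contributes the ratio $1$ in \eqref{eq:loss}. So we may take $\Sigma=\sigma^2$. By invariance, $K$ and $\I$ act as scalars on the traceless matrices. Put
\[
m=\binom p2,\quad\beta=\frac2{p+2},\quad\bar h=\E h(\Delta),\quad\theta=\frac{(\E\Delta)^2}{\E\Delta^2},\quad\Lambda=\frac{2(p+1)}{3p\theta}.
\]
Then $m/(q-1)=1-\beta$, and $\theta$ and $\Lambda$ depend only on $p$. Taking the trace of $H(Y)$ shows that the scalar of $K$ is $k=\beta+(1-\beta)\bar h$. Also $\E\ip Yg=m(\bar h-1)=(q-1)(k-1)$. Since $S(Y)=Y/\sigma^2+g$, the loss $L=L(\Sigma)$ satisfies
\begin{equation}\label{eq:L1}
k^2L=1+2(k-1)+\sigma^2\E|g|^2/(q-1).
\end{equation}

The eigenvalues of $Y$ have density proportional to $|\mathcal V(y)|e^{-|y|^2/2\sigma^2}$, where $\mathcal V=\prod_{i<j}y_{ij}$. Let $f$ be $\ell$ or an odd polynomial, and put $f_i=\sum_jf(y_{ij})$. Integration by parts gives
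\begin{equation}\label{eq:ibp}
\E\sum_{i<j}y_{ij}f(y_{ij})=\sigma^2\,\E\sum_{i<j}\Big\{2f'(y_{ij})+\frac{f_i-f_j}{y_{ij}}\Big\}.
\end{equation}
The quotient equals $p$ for $f(x)=x$, and $\frac12\sum_l(3y_{il}^2+3y_{jl}^2-y_{ij}^2)$ for $f(x)=x^3$. Therefore
\begin{equation}\label{eq:moments}
\E\Delta^2=(p+2)\sigma^2,\qquad \E\Delta^4=(\tfrac52-\beta)(\E\Delta^2)^2 .
\end{equation}

We next use a classical identity that underlies the integral formula of \citet{HC}. Let $J=\prod_{i<j}2\sinh(y_{ij}/2)/y_{ij}$, so that $g_i=\partial_i\log J$, and let $\rho_i=(p+1-2i)/2$. By the Vandermonde formula, $\mathcal VJ=\det(e^{\rho_iy_j})$. This is an eigenfunction of the Laplacian on $\R^p$ with eigenvalue $|\rho|^2=m(p+1)/6$. Since $\mathcal V$ is harmonic,
\[
|g|^2+2\sum_{i<j}\ell'(y_{ij})+2\sum_{i<j}\frac{g_i-g_j}{y_{ij}}=\frac{m(p+1)}6 .
\]
Take expectations, apply \eqref{eq:ibp} with $f=\ell$, and substitute in \eqref{eq:L1}. The result is
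\begin{equation}\label{eq:L2}
k^2L=1+(1-\beta)\sigma^2\frac{p+1}6+2(1-\beta)\sigma^2\E\ell'(\Delta),
\end{equation}
which is the equality in \eqref{eq:iso}. By \eqref{eq:moments}, the middle term equals $\Lambda(1-\beta)^2(\E\Delta)^2/4$. As $\sigma\to\infty$, we have $\bar h\sim\E\Delta/2$ and $\E\ell'(\Delta)\to0$. Hence $L\to\Lambda$.

\subsubsection{Three upper bounds}

With $t=1/k\in(0,1)$, we claim that
\begin{align}
L&\le1+(1/\theta-1)(1-t)^2,\label{eq:b1}\\
L&\le\tfrac12(t+t^2)+\Lambda(1-\beta t)^2,\label{eq:b2}\\
L&\le t^2+\frac{2(1-\beta t)^2}{3(1-\beta)\theta}.\label{eq:b3}
\end{align}

We have $|g|^2=\sum_{i<j}\ell(y_{ij})(g_i-g_j)$ and $\sum_{i<j}(g_i-g_j)^2=p|g|^2$. So $\E|g|^2\le pma^2$, where $a=\{\E\ell(\Delta)^2\}^{1/2}$. Both $x/(\ell(x)+a)$ and $\ell(x)^2-a^2$ increase on $x>0$. By Chebyshev's association inequality, $\E[\Delta(\ell(\Delta)-a)]\ge0$, that is, $a\le(\bar h-1)/\E\Delta$. The last term of \eqref{eq:L1} is thus at most $(k-1)^2/\theta$. This proves \eqref{eq:b1}.

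Since $\E\Delta\le2\bar h$, the middle term of \eqref{eq:L2} is at most $\Lambda(k-\beta)^2$. Monotonicity of $\ell$ gives $(g_i-g_j)/y_{ij}\ge2\ell(y_{ij})/y_{ij}\ge2\ell'(y_{ij})$. By \eqref{eq:ibp}, $\bar h-1\ge4\sigma^2\E\ell'(\Delta)$, so the last term of \eqref{eq:L2} is at most $(k-1)/2$. This proves \eqref{eq:b2}. As $\ell'\le1/12$, the last term is also at most $1/(p+1)$ times the middle term. This proves \eqref{eq:b3}.

\subsubsection{The cases $p=2$ and $p=3$}

For $p=2$, $\Delta$ has a Rayleigh distribution. Thus $\theta=\pi/4$ and $\Lambda=4/\pi$, and \eqref{eq:b1} gives $L<4/\pi$.

For $p=3$, use polar coordinates in the plane of traceless eigenvalue vectors. The radius $r$ is distributed as $\sigma\chi_5$. The independent angle $\varphi$ has density $\frac32\cos3\varphi$ on $[-\pi/6,\pi/6]$, and $y_{13}=\sqrt2r\cos\varphi$. The three gaps sum to $2y_{13}$, so
\[
\E\Delta=\frac{2\sqrt2}3\cdot\frac{8\sqrt2\,\sigma}{3\sqrt\pi}\cdot\frac{9\sqrt3}{16}=\sigma\sqrt{\frac{12}\pi},\qquad\theta=\frac{12}{5\pi},\qquad\Lambda=\frac{10\pi}{27}.
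\]
Jensen's inequality gives $\bar h\ge h(\E\Delta)$. By \eqref{eq:wilker}, $(\E\Delta)^2/4\le\bar h^2-(2-\bar h)_+$. Use this in \eqref{eq:L2}, bound the last term by $(k-1)/2$, and recall that $5k=2+3\bar h$. We obtain
\[
25k^2(L-\Lambda)\le17.5+7.5\bar h-\Lambda\{4+12\bar h+9(2-\bar h)_+\}.
\]
The right side is largest at $\bar h=2$, where it equals $32.5-280\pi/27<0$. Hence $L<10\pi/27<4/\pi$.

\subsubsection{The case $p\ge4$}

We first bound $\theta$ from below, for which we may set $\sigma=1$. Mehta's integral \citep[Chapter 17]{Mehta} states that the mean of $|\mathcal V|^{2\gamma}$ under the standard normal distribution on $\R^p$ is $\prod_{j=1}^p\Gamma(1+j\gamma)/\Gamma(1+\gamma)$. Its logarithmic derivative at $\gamma=1/2$ gives
\[
m\,\E\log\Delta^2=\sum_{j=2}^p\{j\psi(1+j/2)-\psi(3/2)\},
\]
where $\psi$ is the digamma function. We use $\psi(1+j/2)\ge\log\frac{j+1}2$ and $\psi(3/2)<0.04$, together with
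\[
\sum_{j=2}^p(j-1)\log\frac{p+2}{j+1}=\sum_{j=2}^p\binom j2\log\frac{j+2}{j+1}\le\frac m2-\sum_{j=2}^p\frac{j-1}{2(j+1)} .
\]
These give
\[
m\Big(\E\log\frac{\Delta^2}{p+2}+\log2+\frac12\Big)\ge\sum_{j=2}^p\Big\{\log\frac{j+1}2+\frac{j-1}{2(j+1)}-0.04\Big\}.
\]
The first two terms of the sum exceed $1/2$ and the others exceed $1$. So the sum is at least $p-2$, which is at least $m\beta$ for $p\ge4$. Thus
\begin{equation}\label{eq:logmoment}
\E\log\frac{\Delta^2}{p+2}\ge\beta-\log2-\frac12 .
\end{equation}

For all $x>0$,
\[
x\ge0.534+0.115\log x^2+0.47x^2-0.038x^4 .
\]
Indeed, the difference of the two sides tends to $+\infty$ at both ends. Its critical points are the positive roots of $0.152x^4-0.94x^2+x-0.23$. By Descartes' rule there are at most three, and they lie near $0.3314$, $0.93$ and $1.669$. At the two local minima the difference exceeds $0.0002$ and $0.002$, respectively.

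Put $x=\Delta/\sqrt{p+2}$ and take expectations. By \eqref{eq:moments} and \eqref{eq:logmoment}, $\sqrt\theta\ge0.7717+0.153\beta$, and so
\begin{equation}\label{eq:theta}
\theta\ge0.595+0.23\beta .
\end{equation}
It remains to check that $L<1.271$ for every $\sigma$, since $4/\pi>1.273$.

Suppose that $4\le p\le9$, so that $\theta\ge0.636$. For $t\ge1/3$, \eqref{eq:b1} gives $L<1.26$. For $t\le1/3$ use \eqref{eq:b2}, whose right side is convex in $t$. At $t=0$ it equals $\Lambda$, which by \eqref{eq:theta} is below $1.25$ for $p=4$ and at most $0.8/0.636<1.26$ for $p\ge5$. At $t=1/3$, note that $(1+1/p)(1-\beta/3)^2\le1$, as this reduces to $3p^2-4p-16\ge0$. The right side is then at most $2/9+2/(3\theta)<1.271$.

Suppose that $p\ge10$, so that $\beta\le1/6$. For $t\ge0.37$, \eqref{eq:b1} and $\theta\ge0.595$ give $L<1.271$. For $t\le0.37$, \eqref{eq:b3} and \eqref{eq:theta} give
\[
L\le t^2+\frac{2(1-\beta t)^2}{3(1-\beta)(0.595+0.23\beta)} .
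\]
This expression is convex in $t$. It is also convex in $\beta$, because the square of an affine function divided by a positive concave function is convex. Its maximum on $[0,0.37]\times[0,1/6]$ is therefore at a corner. At $(0,0)$, $(0,1/6)$, $(0.37,0)$ and $(0.37,1/6)$ its values are below $1.121$, $1.264$, $1.258$ and $1.250$. \qed

\begin{thebibliography}{99}

\bibitem[Bellec and Zhang(2021)]{BZ} Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49, 1864--1903.

\bibitem[Bhatia(1997)]{Bh} Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.

\bibitem[Bickel et al.(1993)]{BKRW} Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.

\bibitem[Chevallier et al.(2022)]{CLLD} Chevallier, E., Li, D., Lu, Y. and Dunson, D. (2022). Exponential-wrapped distributions on symmetric spaces. \emph{SIAM J. Math. Data Sci.} 4, 1347--1368. Earlier version arXiv:2009.01983.

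\bibitem[de Surrel et al.(2025)]{dS} de Surrel, T., Lotte, F., Chevallier, S. and Yger, F. (2025). Wrapped Gaussian on the manifold of symmetric positive definite matrices. arXiv:2502.01512.

\bibitem[Harish-Chandra(1957)]{HC} Harish-Chandra (1957). Differential operators on a semisimple Lie algebra. \emph{Amer. J. Math.} 79, 87--120.

\bibitem[Hodges and Lehmann(1956)]{HL} Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. \emph{Ann. Math. Statist.} 27, 324--335.

\bibitem[McCormack and Hoff(2023)]{MH} McCormack, A. and Hoff, P. D. (2023). Equivariant estimation of Fr\'echet means. \emph{Biometrika} 110, 1055--1076.

\bibitem[Mehta(1991)]{Mehta} Mehta, M. L. (1991). \emph{Random Matrices}, 2nd ed. Academic Press.

\bibitem[Pennec(2019)]{Pen} Pennec, X. (2019). Curvature effects on the empirical mean in Riemannian and affine manifolds: a non-asymptotic high concentration expansion in the small-sample regime. arXiv:1906.07418.

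\bibitem[Said et al.(2017)]{Said} Said, S., Bombrun, L., Berthoumieu, Y. and Manton, J. H. (2017). Riemannian Gaussian distributions on the space of symmetric positive definite matrices. \emph{IEEE Trans. Inform. Theory} 63, 2153--2170.

\bibitem[Schwartzman(2014)]{S} Schwartzman, A. (2014). Lognormal distributions and geometric averages of positive definite matrices. arXiv:1407.6383.

\bibitem[Smith(2005)]{Smith} Smith, S. T. (2005). Covariance, subspace, and intrinsic Cram\'er--Rao bounds. \emph{IEEE Trans. Signal Process.} 53, 1610--1630.

\bibitem[Stein(1981)]{Stein} Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.

\bibitem[Sun et al.(2025)]{SLL} Sun, L., Lin, Z. and Liu, L. (2025). Toward an asymptotic efficiency theory on regular parameter manifolds. arXiv:2510.13703.

\bibitem[van der Vaart(1998)]{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

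\bibitem[You(2026)]{You} You, K. (2026). Profile likelihood inference for anisotropic hyperbolic wrapped normal models on hyperbolic space. Preprint (cited from memory; no result of it is used here).

\end{thebibliography}

\end{document}
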